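\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\KL}{\mathtt{D_{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{How Many Lattice Auxiliaries Does Universal Gaussian Quantization with Side-Information Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian Wyner-Ziv coding when the encoder does not know the noise variance of the side information. Jha's lattice scheme for this problem generates $r$ auxiliaries and has excess rate $O(1/r)$. We consider all codes that generate $r$ asymptotically white Gaussian auxiliaries and bin each one separately by lattice cosets. The lattices, the order of transmission and the decoder are arbitrary. For an interval of noise variances, the optimal excess rate is $\Theta(1/r^2)$. We prove this for conditionally independent auxiliaries of bounded total precision on every interval, and for Jha's residual auxiliaries on intervals that include very weak side information. In the first case, zero excess rate at $m$ variances above the target distortion needs exactly $m$ auxiliaries. For one auxiliary we find the optimal rate at every variance; the worst excess over a wide interval is about $0.098$ bit. The proofs rest on an inequality valid for every lattice: the entropy of a white Gaussian vector modulo the lattice is concave in the logarithm of its variance.
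\end{abstract}

\section{Introduction}
Suppose that a decoder knows a Gaussian source up to an error of variance $\sigma_z^2$. It can reach distortion $\Delta$ from a message of rate $\frac12\log(\sigma_z^2/\Delta)$, even though the encoder does not see the side information \cite{WZ76,Wyner78}. In the universal problem the encoder does not know $\sigma_z^2$ either. It prepares one sequence of fragments, and each decoder reads as many as it needs.

Unrestricted codes lose nothing in this setting, by the results of Tian and Diggavi \cite{TD08}. Lattice codes are well understood when $\sigma_z^2$ is known. One lattice quantizer followed by coset binning attains the optimal rate \cite{ZSE02}; see \cite{LGB12} for finite dimensions and \cite{LSL21,SKSBX26} for constructions from polar codes. Jha \cite{Jha21} gave a universal scheme based on polar lattices. It places $r$ grid points in the range of $\sigma_z^2$ and generates a new auxiliary for each, by quantizing what the earlier auxiliaries left over. The grid costs an excess rate of order $1/r$. Every auxiliary takes another quantization pass, which is why that scheme needs order $1/\epsilon$ passes for excess rate $\epsilon$.

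We ask how many of these auxiliaries are necessary. We know of no earlier lower bound. Counting the grid points does not give one, because a decoder need not recover any lattice point. It may receive too few bits to decode an auxiliary and still extract useful information from its coset. A well-chosen chain of sublattices might therefore let one quantizer serve every noise variance.

We show that it cannot, and we determine how far the number of auxiliaries can be reduced. Our codes generate auxiliaries that are asymptotically white Gaussian, and bin each of them separately with an arbitrary chain of lattices. The decoders are optimal. The auxiliaries take one of two forms. In the \emph{residual} form they are the independent summands of the source used in \cite{Jha21}. In the \emph{parallel} form they are independent noisy copies of the source, of total precision at most $1/\Delta$. The results are as follows.
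\begin{itemize}
\item With one auxiliary, we find the optimal rate at every noise variance (Theorem~\ref{t:one}). No such code attains the Wyner-Ziv bound at two variances above $\Delta$.
\item A parallel code needs exactly $m$ auxiliaries to attain the bound at $m$ variances above $\Delta$ (Theorem~\ref{t:finite}). One auxiliary per grid point is thus unavoidable if no loss is allowed there.
\item Over an interval, the optimal excess rate with $r$ auxiliaries is $\Theta(1/r^2)$ (Theorem~\ref{t:main}). This holds on every interval for parallel codes. For residual codes, our lower bound requires the interval to extend above $0.99$ times the source variance.
\end{itemize}
Under these conditions the order $1/\epsilon$ of \cite{Jha21} can be lowered to $1/\sqrt\epsilon$, and no further. The upper bounds follow from time-sharing with known good lattices. The lower bounds are the contribution.

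Their starting point is Theorem~\ref{t:mono}: for every lattice, the fraction of the energy of Gaussian noise that can be estimated from its coset is nonincreasing in the noise variance. We have not found this statement in the literature. The proof applies the Gaussian Poincar\'e inequality to an odd gradient, a step familiar from the $(B)$-theorem \cite{CFM04}; other inequalities for Gaussians on lattices appear in \cite{RS17}. The consequence resembles the failure of linear codes to degrade gracefully on the erasure channel \cite{RP20}. To handle joint decoding of many cosets, we bound the joint estimation error from both sides by one-lattice quantities. The two bounds force every auxiliary of a nearly optimal code to be almost fully known on a subspace and almost unknown on its complement. A dimension count finishes the proof.

\textit{Notation.} Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\ent$ is differential entropy. For $N\times N$ matrices, $\tr$ is the trace \emph{divided by $N$}, $\|A\|^2=\tr A^TA$, and $\preceq$ is the semidefinite order. For a random vector $U$ in $\bR^N$, $\|U\|^2=\bE|U|^2/N$. We write
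\[
f_u(y)=\frac{y}{1+uy},\qquad\text{so that}\qquad f_u\circ f_v=f_{u+v}.
\]
Functions of symmetric matrices are defined spectrally.

\section{Preliminaries}
\paragraph{Gaussians modulo a lattice}
All lattices have full rank. Let $\Lambda\subset\bR^N$ be a lattice and $G\sim\cN(0,v\Id)$. The coset $G\bmod\Lambda$ has a smooth, positive, even density $\vartheta_v$ on the torus $\bR^N/\Lambda$, obtained by summing the density of $G$ over the coset. Put
\begin{equation}\label{e:theta}
M=\bE[G\mid G\bmod\Lambda]=-v\nabla\log\vartheta_v(G),\qquad \Theta_\Lambda(v)=\frac1v\,\bE[MM^T].
\end{equation}
Then $0\preceq\Theta_\Lambda(v)\preceq\Id$. A sublattice $\Lambda'\subseteq\Lambda$ gives a finer conditioning, so $\Theta_{\Lambda'}(v)\succeq\Theta_\Lambda(v)$.

\paragraph{Hermite expansions}
The vector $M$ is an odd function of $G$, and $\bE[MG^T]=\bE[MM^T]$. Hence, with $\Theta=\Theta_\Lambda(v)$,
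\begin{equation}\label{e:split}
M=\Theta G+\widetilde M,\qquad \bE[\widetilde M\widetilde M^T]=v(\Theta-\Theta^2),
\end{equation}
where the \emph{nonlinear part} $\widetilde M$ has only Hermite components of degree at least three. It is uncorrelated with every variable that is jointly Gaussian with $G$. Suppose the pairs $(G(i),G'(i))$ are i.i.d.\ centred Gaussian with correlation coefficient $\rho$. If $U(G)$ and $U'(G')$ have only components of degree at least three, Mehler's formula \cite{Janson97} gives
\begin{equation}\label{e:mehler}
\tfrac1N\,|\bE\langle U,U'\rangle|\le|\rho|^3\,\|U\|\,\|U'\|.
\end{equation}

\paragraph{Matrix monotonicity}
An increasing fractional-linear function with no pole on an interval preserves $\preceq$ for matrices with spectrum in that interval. Also, if $A\succeq B$, the ordered eigenvalues of $A$ dominate those of $B$. So if $c_1\le\varphi'\le c_2$ on an interval containing both spectra, then
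\begin{equation}\label{e:weyl}
c_1\tr(A-B)\le\tr\varphi(A)-\tr\varphi(B)\le c_2\tr(A-B).
\end{equation}

\paragraph{Good nested lattices}
Consider sequences indexed by the dimension $n$. Noise $U$ with $\bE|U|^2/n\to v$ is \emph{semi norm-ergodic} if $\Pr(|U|^2>(1+\delta)nv)\to0$ for all $\delta>0$. Lattices are \emph{good for quantization} if their normalized second moment tends to $1/(2\pi e)$. They are \emph{good for coding} if nearest-point decoding fails with vanishing probability for all such noise with $2\pi ev<\lim\mathrm{vol}(\Lambda)^{2/n}$.

\begin{lemma}[\cite{OE16}]\label{l:oe}
For any $0<\nu_0<\dots<\nu_q$ there are chains $\Lambda_0\supset\dots\supset\Lambda_q$ with $\mathrm{vol}(\Lambda_i)^{2/n}\to2\pi e\nu_i$ in which every lattice is good for quantization and for coding. Further, let one vector be semi norm-ergodic, and let an independent vector be uniform on the Voronoi cell of a lattice good for quantization. Then every fixed linear combination of the two is semi norm-ergodic.
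\end{lemma}

\section{Problem Formulation}
The encoder observes $X\sim\cN(0,\sigma_x^2\Id)$ in $\bR^N$. We abbreviate the noise variance $\sigma_z^2$ to $s$. The decoder knows $s$ and observes $Y_s$, where
\[
X=Y_s+Z,\qquad Z\sim\cN(0,s\Id)\text{ independent of }Y_s.
\]
The encoder knows only that $s$ lies in a set $\cI\subseteq[\Delta,\sigma_x^2]$. Define
\[
t(s)=\frac1\Delta-\frac1s .
\]
This is the precision, or inverse noise variance, of the optimal auxiliary for $s$. The Wyner-Ziv rate is $\frac12\log(s/\Delta)=\frac12\log(1+s\,t(s))$.

The ideal auxiliaries are $W_j^*=X+E_j$ for $1\le j\le r$. The noise $(E_1,\dots,E_r)$ is centred Gaussian and independent of $(X,Y_s)$. Its covariance is $\Sigma_{-\sigma_*^2}\otimes\Id$, where
\begin{equation}\label{e:sigma}
\Sigma_u=\diag(1/h_1,\dots,1/h_r)+u\one\one^T,\qquad H=\sum_jh_j ,
\end{equation}
and the designer chooses the numbers $h_j>0$. There are two forms.

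\emph{Parallel form:} $\sigma_*^2=0$ and $H\le1/\Delta$. The auxiliaries are independent noisy copies of $X$. The bound on $H$ leaves room for every optimal auxiliary, since $t(s)<1/\Delta$.

\emph{Residual form:} $\sigma_*^2=\sigma_x^2$ and $H<1/\sigma_x^2$. This is the decomposition of \cite{Jha21}. Write $X=B_1+\dots+B_{r+1}$ with independent white Gaussian summands of variances $v_j>0$. Then $W_j^*=\sigma_x^2B_j/v_j$, $j\le r$, has the stated law with $h_j=v_j/\sigma_x^4$.

\begin{definition}[Lattice codes]\label{d:code}
A \emph{lattice code with $r$ auxiliaries}, of either form, consists of a channel from $X$ to $W=(W_1,\dots,W_r)$ and, for each $j$, a finite chain of lattices $\Lambda_{j,0}\supseteq\Lambda_{j,1}\supseteq\cdots$ in $\bR^N$. Let
\[
V_k=(W_j\bmod\Lambda_{j,k})_{j\le r},\qquad R_k=\frac1N\sum_j\log[\Lambda_{j,0}:\Lambda_{j,k}].
\]
The dither $V_0$ must be independent of $X$, and it is the only shared randomness. The first $k$ fragments specify $V_k$ given $V_0$, at total rate $R_k$. The \emph{defect} of the code is $\kappa=\KL(P_{XW}\|P_{XW^*})/N$, assumed finite.
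\end{definition}

Dithered nearest-point quantizers have $\kappa\to0$ when their lattices are good for quantization \cite{ZF96}. So does discrete Gaussian sampling from uniformly dithered cosets, for fixed $r$ and flatness factor bounded away from one. The definition idealizes the polar implementation of \cite{Jha21}: the dither is continuous, and we ignore the truncation to finitely many bit levels.

The number of fragments is not tied to $r$, and a fragment may refine the cosets of any of the auxiliaries. Thus $r$ counts quantization passes only.

\begin{definition}[Universal codes]\label{d:univ}
Let $k(s)$ be the least $k$ with $\|X-\bE[X\mid V_k,Y_s]\|^2\le\Delta$. A code is \emph{$\epsilon$-universal} for $\cI$ if, for each $s\in\cI$, the index $k(s)$ exists and
\[
R_{k(s)}\le\tfrac12\log(s/\Delta)+\epsilon .
\]
For a given form, $\epsilon_r^*(\cI)$ is the infimum of those $\epsilon\ge 0$ for which there is a sequence of $\epsilon$-universal codes with at most $r$ auxiliaries and $\kappa\to0$.
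\end{definition}

The index $k(s)$ is nondecreasing in $s$, because a decoder can degrade its side information. Our lower bounds use the rate only through
\begin{equation}\label{e:rate}
NR_k\ge I(X\wedge V_k\mid V_0,Y_s)=I(X\wedge V_k\mid Y_s).
\end{equation}
They therefore hold even if the cosets are compressed down to this mutual information.

\section{Proposed Scheme for Universal Quantization}
Let $\cI=[s_0,s_1]$ with $s_1>\Delta$, and choose precisions $0=t_0<t_1<\dots<t_r=t(s_1)$. The first $j$ auxiliaries together will have precision $t_j$. Consider a decoder with $t_{j-1}\le t(s)\le t_j$. In \cite{Jha21} it moves up to the next grid point and recovers $j$ auxiliaries. We let it recover the $j$-th auxiliary on only a fraction $\theta$ of the coordinates, where
\begin{equation}\label{e:ts}
\frac{1-\theta}{1/s+t_{j-1}}+\frac{\theta}{1/s+t_j}=\Delta .
\end{equation}
The corresponding rate is
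\[
R_{\rm ts}(s)=\frac{1-\theta}2\log(1+st_{j-1})+\frac\theta2\log(1+st_j).
\]
A decoder with larger $s$ needs more auxiliaries, and also finer cosets of the earlier ones. Both requirements are monotone in $s$, so one sequence of fragments serves all decoders.

\begin{proposition}\label{p:ach}
For every $\delta>0$ and either form, there is a sequence of lattice codes with $r$ auxiliaries and $\kappa\to0$ such that $R_{k(s)}\le R_{\rm ts}(s)+\delta$ for all $s\in\cI$.
\end{proposition}

The proof also shows that the two forms are interchangeable for a decoder that recovers the auxiliaries in order, as in \cite{Jha21}. It uses the lattices of Lemma~\ref{l:oe}, so we make no claim about running time.

\section{Analysis}
We begin with the inequality for a single lattice.

\begin{theorem}\label{t:mono}
For every lattice $\Lambda\subset\bR^N$, the matrix $\Theta_\Lambda(v)$ is nonincreasing in $v$. Consequently, for $G\sim\cN(0,v\Id)$, the entropy $\ent(G\bmod\Lambda)$ is concave in $\log v$.
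\end{theorem}

The second statement says that the capacity of the mod-$\Lambda$ channel \cite{FTC00} is convex in the noise level measured in decibels.

Next we follow a fixed message as the side information improves. Let $V$ be generated from $X$, with $I(X\wedge V)<\infty$. For $0<s\le\sigma_x^2$ put
\[
\iota_V(s)=\tfrac1NI(X\wedge V\mid Y_s),\quad D_V(s)=\|X-\bE[X\mid V,Y_s]\|^2,\quad J_V(s)=\frac{s-D_V(s)}{s^2}.
\]
The following lemma is a standard use of the I-MMSE relation \cite{GSV05}; compare \cite{BS13}.

\begin{lemma}\label{l:curve}
For $0<s'<s\le\sigma_x^2$,
\begin{equation}\label{e:curve}
\iota_V(s)-\iota_V(s')=\frac12\int_{s'}^sJ_V(y)\,dy,\qquad J_V(s)\le f_{s-s'}(J_V(s')).
\end{equation}
If $s\ge\Delta$ and $D_V(s)\le\Delta$, then $y\mapsto\iota_V(y)-\frac12\log(1+y\,t(s))$ is nonnegative and nondecreasing on $(0,s]$.
\end{lemma}

So a nearly optimal message has a nearly prescribed curve $\iota_V$ on all of $(0,s]$. This curve changes little when the auxiliaries are made exactly Gaussian. The argument is a torus version of the Wasserstein continuity of entropy \cite{PW16}.

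\begin{lemma}\label{l:cont}
Let $V=V_k$, let $V^*=(W_j^*\bmod\Lambda_{j,k})_{j\le r}$, and put
\[
\omega=5\kappa+2\sqrt{r\kappa}.
\]
Then $|\iota_V(s)-\iota_{V^*}(s)|\le2\omega$. The increments of $\iota_V$ and $\iota_{V^*}$ over any interval also differ by at most $2\omega$.
\end{lemma}

These facts settle the case of one auxiliary.

\begin{theorem}\label{t:one}
Let $\cI=[s_0,s_1]$ with $\Delta\le s_0<s_1$, and define
\[
R^{(1)}(s)=\frac{f_s(t(s))}{f_s(t(s_1))}\cdot\frac12\log\bigl(1+s\,t(s_1)\bigr).
\]
Consider a sequence of codes with one auxiliary and $\kappa\to0$ that reach distortion $\Delta$ at $s\in\cI$ and at $s_1$. Then $\liminf R_{k(s)}\ge R^{(1)}(s)$. These rates can be approached simultaneously for all $s\in\cI$. Moreover, $R^{(1)}(s)>\frac12\log(s/\Delta)$ whenever $\Delta<s<s_1$.
\end{theorem}

In particular, $\epsilon_1^*(\cI)=\max_{s\in\cI}[R^{(1)}(s)-\frac12\log(s/\Delta)]$. For $s_0=\Delta$ and $s_1/\Delta\to\infty$, this increases to
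\[
\max_{y\ge1}\ \tfrac12\bigl[(1-y^{-2})\log(1+y)-\log y\bigr].
\]
Numerically this is $0.068$ nat, or $0.098$ bit, attained near $y=2.5$.

With several auxiliaries, each coset helps to decode the others. To control this effect, fix lattices $\Lambda_1,\dots,\Lambda_r$ and let $G=(G_1,\dots,G_r)\sim\cN(0,\Sigma_u\otimes\Id)$. Define
\begin{equation}\label{e:J}
\zeta=(\Sigma_u^{-1}\otimes\Id)G,\qquad\bar\zeta=\sum_j\zeta_j,\qquad
\cJ(u)=\bigl\|\bE[\bar\zeta\mid(G_j\bmod\Lambda_j)_j]\bigr\|^2 .
\end{equation}
For $V^*=(W_j^*\bmod\Lambda_j)_j$ we have
\begin{equation}\label{e:JV}
J_{V^*}(s)=\cJ(s-\sigma_*^2).
\end{equation}
Indeed, $G_j=W_j^*-Y_s=Z+E_j$ has the above law with $u=s-\sigma_*^2$, the pair $(Z,G)$ is independent of $Y_s$, and $\bE[Z\mid G]=s\bar\zeta$.

For $H\le1$ and $|x|\le0.04$, introduce the one-lattice quantities
\begin{gather*}
\Theta_j(x)=\Theta_{\Lambda_j}(1/h_j+x),\qquad z_j(x)=\tr\bigl(\Theta_j(x)-\Theta_j(x)^2\bigr),\\
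T_j(x)=h_j\Theta_j(x)\bigl[\Id+xh_j(\Id-\Theta_j(x))\bigr]^{-1}.
\end{gather*}
We have $0\preceq T_j(x)\preceq h_j\Id$. One may view $T_j$ as the precision contributed by the $j$-th coset. The number $z_j$ measures how far $\Theta_j$ is from a projection.

\begin{lemma}\label{l:sand}
Let $H\le1$, $|u|\le0.03$, and $u_j=u/(1+u(H-h_j))$. Then
\begin{align}
\cJ(u)&\ge\tr f_u\Bigl(\sum_jT_j(u)\Bigr)-2|u|^3\sum_jh_j^2z_j(u),\label{e:low}\\
\cJ(u)&\le\tr f_u\Bigl(\sum_jT_j(u_j)\Bigr)+2|u|^3\sum_jh_j^2z_j(u_j).\label{e:up}
\end{align}
\end{lemma}

The first bound comes from processing each coset alone. The second comes from letting each coset be processed with all the other auxiliaries known. The error terms vanish for projections, and this is what allows an accuracy of order $1/r^2$.

For the next proposition, rescale the source so that $\Delta=1$ in the parallel form and $\sigma_x^2=1$ in the residual form. Then $H\le1$, and
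\[
\mu(s)=f_{\sigma_*^2}(t(s))
\]
is continuous and strictly increasing, with values in $[0,1]$. In the parallel form, call every $s\in\cI$ \emph{admissible}. In the residual form, call $s\in\cI$ admissible if $s\ge0.99\,\sigma_x^2$.

\begin{proposition}\label{p:struct}
Consider an $\epsilon$-universal lattice code, and let $\eta=2\cdot10^6(\epsilon+2\omega)$. For admissible $s$ there are matrices $0\preceq P_j(s)\preceq\Id$, nondecreasing in $s$, such that
\begin{equation}\label{e:struct}
\Bigl\|\sum_jh_jP_j(s)-\mu(s)\Id\Bigr\|^2\le\eta,\qquad\sum_jh_j^2\tr\bigl(P_j(s)-P_j(s)^2\bigr)\le\eta .
\end{equation}
\end{proposition}

Thus the $P_j$ are nearly projections, and their weighted sum is nearly scalar. Moving from one scalar to a larger one uses at least $N$ new dimensions, and only $rN$ are available. We apply this first to finitely many variances.

\begin{theorem}\label{t:finite}
Let $\cI$ consist of $m$ variances larger than $\Delta$. In the residual form, assume that they are all at least $0.99\,\sigma_x^2$. Then $\epsilon_r^*(\cI)=0$ if and only if $r\ge m$.
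\end{theorem}

Our main result concerns a continuum of variances.

\begin{theorem}\label{t:main}
Let $\cI=[s_0,s_1]$ with $\Delta\le s_0<s_1\le\sigma_x^2$, and put $L=\Delta/s_0-\Delta/s_1$. In the residual form, assume that $s_1>0.99\,\sigma_x^2$. There is a constant $c>0$, depending only on $\cI$, $\Delta$ and $\sigma_x^2$, such that every $\epsilon$-universal lattice code with $r$ auxiliaries, at every blocklength, satisfies
\[
\epsilon+2\omega\ge c/r^2 .
\]
In the parallel form one can take $c=c_0L^2$ for an absolute constant $c_0$. Moreover, for $r\ge3$,
\[
\frac{c}{r^2}\le\epsilon_r^*(\cI)\le\frac{L^2}{4(r-1)^2}.
\]
\end{theorem}

The proof gives $c_0=10^{-10}$, which we have not tried to optimize. For $r\ge2$ our lower bounds do not cover residual codes with $s_1\le0.99\,\sigma_x^2$ on an interval, or codes that bin several auxiliaries with one joint lattice. We leave these cases open.

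\section{Proofs}
\subsection{Proof for Theorem \ref{t:mono}}
Fix a unit vector $e$, and put $g=\partial_e\log\vartheta_v$ and $F(v)=\bE\,g(G)^2$. By \eqref{e:theta}, $e^T\Theta_\Lambda(v)e=vF(v)$. Both $\vartheta_v$ and $\partial_e\vartheta_v$ solve the heat equation, and direct differentiation gives
\[
\Bigl(\partial_v-\frac12\sum_i\partial_i^2\Bigr)\frac{(\partial_e\vartheta_v)^2}{\vartheta_v}=-\vartheta_v|\nabla g|^2 .
\]
Integrating over the torus yields $F'(v)=-\bE|\nabla g(G)|^2$.

As a function on $\bR^N$, $g$ is smooth, periodic and odd. So $\bE g(G)=0$, and the Gaussian Poincar\'e inequality gives
\[
F(v)\le v\,\bE|\nabla g(G)|^2=-vF'(v).
\]
Hence $(vF)'\le0$. Finally, de Bruijn's identity on the torus shows that the derivative of $\ent(G\bmod\Lambda)$ in $\log v$ is $\frac N2\tr\Theta_\Lambda(v)$. \qed

\subsection{Proof for Lemma \ref{l:curve}}
Observing $Y_{s'}$ is equivalent to observing $Y_s$ together with a copy of $X$ in independent Gaussian noise of precision $1/s'-1/s$. The chain rule and the I-MMSE relation give
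\begin{align*}
\iota_V(s)-\iota_V(s')&=\tfrac1N\bigl[I(X\wedge Y_{s'}\mid Y_s)-I(X\wedge Y_{s'}\mid V,Y_s)\bigr]\\
&=\frac12\int_{1/s}^{1/s'}\Bigl(\frac1p-D_V(1/p)\Bigr)dp .
\end{align*}
The substitution $y=1/p$ proves the first part of \eqref{e:curve}.

Let $t_V(y)=1/D_V(y)-1/y\ge0$, so that $J_V(y)=f_y(t_V(y))$. The Gaussian maximum entropy bound gives $\iota_V(y)\ge\frac12\log(1+y\,t_V(y))$; in particular $t_V$ is finite. Combining $\bE[X\mid V,Y_s]$ linearly with the extra observation shows that
\[
1/D_V(s')\ge1/D_V(s)+1/s'-1/s .
\]
So $t_V$ is nonincreasing, and $J_V(s)\le f_s(t_V(s'))=f_{s-s'}(J_V(s'))$.

If $D_V(s)\le\Delta$, then $t_V\ge t(s)$ on $(0,s]$. The function in the last claim is therefore nonnegative. It is also nondecreasing, because $J_V(y)\ge f_y(t(s))$. \qed

\subsection{Proof for Lemma \ref{l:cont}}
Let $G$ be a nondegenerate Gaussian vector in $\bR^n$, and let $G'$ satisfy $\KL(P_{G'}\|P_G)=d$. We claim that for every lattice $\Lambda\subset\bR^n$,
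\begin{equation}\label{e:cont}
|\ent(G'\bmod\Lambda)-\ent(G\bmod\Lambda)|\le5d+2\sqrt{nd}.
\end{equation}
After an affine change of variables, $G\sim\cN(0,\Id)$. Put $\varphi=-\log\vartheta_1$. Then $\ent(G\bmod\Lambda)=\bE\varphi(G)$, and data processing gives
\[
0\le\bE\varphi(G')-\ent(G'\bmod\Lambda)\le d .
\]
The gradient $\nabla\varphi$ is the conditional mean of $G$ given its coset. The Hessian is $\Id$ minus the conditional covariance, so it is at most $\Id$. Jensen's inequality gives $\bE|\nabla\varphi(G)|^2\le n$ and $\bE e^{|\nabla\varphi(G)|^2/4}\le2^{n/2}$. The variational formula for divergence then gives $\bE|\nabla\varphi(G')|^2\le4d+2n$.

By Talagrand's inequality \cite{Tal96}, there is a coupling with $\bE|G-G'|^2\le2d$. Apply
\[
\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac12|y-x|^2
\]
with $(x,y)=(G,G')$ and with $(x,y)=(G',G)$. This gives $|\bE\varphi(G')-\bE\varphi(G)|\le\sqrt{2d(4d+2n)}+d$, and \eqref{e:cont} follows.

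Now take $n=rN$ and $\Lambda=\prod_j\Lambda_{j,k}$, and set $Y_0=X$. For each $s\in[0,\sigma_x^2]$, the law of $W^*$ given $Y_s$ is a nondegenerate Gaussian. By data processing, the law of $W$ given $Y_s$ has average divergence at most $N\kappa$ from it. Averaging \eqref{e:cont} gives
\[
|\ent(V\mid Y_s)-\ent(V^*\mid Y_s)|\le N\omega .
\]
Both claims follow, since $N\iota_V(s)=\ent(V\mid Y_s)-\ent(V\mid Y_0)$, and likewise for $V^*$. \qed

\subsection{Proof for Theorem \ref{t:one}}
Let $1/p$ be the variance of $E_1$, which may vary along the sequence. For any fixed number of fragments, \eqref{e:JV} reads
\[
J_{V^*}(y)=\frac{p}{1+py}\,\tr\Theta_\Lambda(1/p+y),
\]
where $\Lambda$ is the lattice in use. Also $\iota_{V^*}(y)\le\frac12\log(1+py)$ by data processing. By Theorem~\ref{t:mono} and \eqref{e:curve}, $\iota_{V^*}(y)$ is a concave function of $\log(1+py)$ that vanishes at $y=0$.

First take $V=V_{k(s_1)}$. Lemmas~\ref{l:curve} and~\ref{l:cont} give
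\[
\tfrac12\log(1+s_1t(s_1))\le\tfrac12\log(1+s_1p)+2\omega .
\]
Hence $\liminf p\ge t(s_1)$.

Now take $V=V_{k(s)}$ and $0<s'<s$. Concavity gives $\iota_{V^*}(s')\ge q(p)\,\iota_{V^*}(s)$, where $q(p)=\log(1+ps')/\log(1+ps)$. With \eqref{e:rate} and the same two lemmas,
\[
(1-q(p))(R_{k(s)}+2\omega)\ge\iota_{V^*}(s)-\iota_{V^*}(s')\ge\frac12\log\frac{1+s\,t(s)}{1+s't(s)}-2\omega .
\]
The function $\chi(y)=(1+y)\log(1+y)/y$ is strictly increasing on $(0,\infty)$. Since $d\log q/d\log p=1/\chi(ps')-1/\chi(ps)$, the function $q$ is increasing. Therefore
\[
\liminf R_{k(s)}\ge\frac{\log(1+s\,t(s))-\log(1+s't(s))}{\log(1+s\,t(s_1))-\log(1+s't(s_1))}\cdot\frac12\log(1+s\,t(s_1)).
\]
Letting $s'\uparrow s$ proves the lower bound.

For $r=1$, equation \eqref{e:ts} gives $\theta=f_s(t(s))/f_s(t(s_1))$. Thus $R_{\rm ts}=R^{(1)}$, and Proposition~\ref{p:ach} gives achievability. Finally, for $\Delta<s<s_1$, the ratio of $R^{(1)}(s)$ to the Wyner-Ziv rate is $\chi(s\,t(s_1))/\chi(s\,t(s))>1$. \qed

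\subsection{Proof for Lemma \ref{l:sand}}
Here and in the next proof we use the following crude bound. A product of powers of numbers in $[0.96,1.04]$ lies in $[\frac12,2]$ if the absolute values of the exponents sum to at most $16$. Let $\mathcal V=(G_j\bmod\Lambda_j)_j$.

\paragraph{Lower bound}
Evaluate $\Theta_j$, $T_j$ and $z_j$ at $u$. Put $T=\sum_jT_j$ and $K=(\Id+uT)^{-1}$. The variance of $G_j$ is $1/h_j+u$. Define the $\mathcal V$-measurable vectors
\[
\phi_j=h_j\bigl[\Id+uh_j(\Id-\Theta_j)\bigr]^{-1}\,\bE[G_j\mid G_j\bmod\Lambda_j].
\]
By \eqref{e:theta} and \eqref{e:split}, $\phi_j=T_jG_j+\widetilde\phi_j$, where $\widetilde\phi_j$ is the nonlinear part and
\[
\bE[\phi_j\phi_j^T]=T_j+uT_j^2,\qquad
\|\widetilde\phi_j\|^2=\tr\frac{h_j(1+uh_j)(\Theta_j-\Theta_j^2)}{[\Id+uh_j(\Id-\Theta_j)]^2}.
\]
Since $\bE[G_j\bar\zeta^T]=\Id$, we have $\bE[\phi_j\bar\zeta^T]=T_j$. For $i\ne j$,
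\[
\bE[\phi_i\phi_j^T]=uT_iT_j+\bE[\widetilde\phi_i\widetilde\phi_j^T].
\]
With $\phi=K\sum_j\phi_j$, it follows that
\begin{align*}
\cJ(u)&\ge\tfrac2N\bE\langle\bar\zeta,\phi\rangle-\|\phi\|^2\\
&=2\tr KT-\tr K^2(T+uT^2)-\mathcal E=\tr f_u(T)-\mathcal E,
\end{align*}
where $\mathcal E=\frac1N\sum_{i\ne j}\bE\langle K\widetilde\phi_i,K\widetilde\phi_j\rangle$.

The correlation coefficient of $G_i$ and $G_j$ is $u\sqrt{h_ih_j}/\sqrt{(1+uh_i)(1+uh_j)}$. By \eqref{e:mehler}, Cauchy-Schwarz and $\sum_jh_j^2\le1$,
\begin{equation}\label{e:cross}
|\mathcal E|\le2|u|^3\Bigl(\sum_jh_j^2\sqrt{z_j}\Bigr)^2\le2|u|^3\sum_jh_j^2z_j .
\end{equation}
This proves \eqref{e:low}.

\paragraph{Upper bound}
Now evaluate $\Theta_j$, $T_j$ and $z_j$ at $u_j$, and again put $T=\sum_jT_j$ and $K=(\Id+uT)^{-1}$. With $\beta=u/(1+uH)$, the covariance $\Sigma_u^{-1}$ of $\zeta$ has off-diagonal entries $-\beta h_ih_j$. Its diagonal entries are
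\[
w_j=h_j(1-\beta h_j)=(1/h_j+u_j)^{-1}.
\]
Let $G_{-j}=(G_i)_{i\ne j}$. Then $\zeta_j/w_j=G_j-\bE[G_j\mid G_{-j}]$. This vector has variance $1/h_j+u_j$ and is independent of $G_{-j}$. Given $G_{-j}$, knowing the coset of $G_j$ is the same as knowing the coset of $\zeta_j/w_j$. Hence
\[
\psi_j=(\Id-\beta h_j\Theta_j)^{-1}\bigl(\zeta_j-\bE[\zeta_j\mid G_{-j},\,G_j\bmod\Lambda_j]\bigr)
\]
is a function of $\zeta_j$ alone, and $\bE[\psi_j\mid\mathcal V]=0$.

Put $S_j=h_j(\Id-\Theta_j)(\Id-\beta h_j\Theta_j)^{-1}$. From $u_j=\beta/(1-\beta h_j)$ one checks that $S_j=h_j\Id-T_j$. By \eqref{e:theta} and \eqref{e:split}, $\psi_j=S_j\zeta_j/h_j+\widetilde\psi_j$, where $\widetilde\psi_j$ is the nonlinear part and
\[
\bE[\psi_j\psi_j^T]=S_j-\beta S_j^2,\qquad
\|\widetilde\psi_j\|^2=\tr\frac{w_j(\Theta_j-\Theta_j^2)}{(\Id-\beta h_j\Theta_j)^2}.
\]
Further, for $i\ne j$,
\[
\bE[\psi_i\psi_j^T]=-\beta S_iS_j+\bE[\widetilde\psi_i\widetilde\psi_j^T],\quad
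\bE[\psi_j\bar\zeta^T]=\frac{S_j}{1+uH},\quad\|\bar\zeta\|^2=\frac H{1+uH}.
\]
Let $S=\sum_jS_j=H\Id-T$, so that $\Id-\beta S=K^{-1}/(1+uH)$. Subtracting $K\sum_j\psi_j$ from $\bar\zeta$ does not change its conditional mean given $\mathcal V$. Therefore
\begin{align*}
\cJ(u)&\le\Bigl\|\bar\zeta-K\sum_j\psi_j\Bigr\|^2
=\frac{H-2\tr KS}{1+uH}+\tr K^2(S-\beta S^2)+\mathcal E'\\
&=\frac{H-\tr KS}{1+uH}+\mathcal E'=\tr f_u(T)+\mathcal E',
\end{align*}
where $\mathcal E'=\frac1N\sum_{i\ne j}\bE\langle K\widetilde\psi_i,K\widetilde\psi_j\rangle$. The correlation coefficient of $\zeta_i$ and $\zeta_j$ is $-\beta h_ih_j/\sqrt{w_iw_j}$. So \eqref{e:mehler} shows that $\mathcal E'$ obeys the bound \eqref{e:cross} as well. This proves \eqref{e:up}. \qed

\subsection{Proof for Proposition \ref{p:struct}}
Let $\lambda=0.01$. Put $(a,b)=(2\lambda,3\lambda)$ in the parallel form and $(a,b)=(-3\lambda,-2\lambda)$ in the residual form. Fix an admissible $s$, write $\mu=\mu(s)$, and take $\Lambda_j=\Lambda_{j,k(s)}$ in \eqref{e:J}. Admissibility ensures that $0<u+\sigma_*^2\le s$ for all $u\in[a-\lambda,b+\lambda]$. We will apply \eqref{e:low} at $a$ and \eqref{e:up} at $b$.

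\paragraph{The values of $\cJ$ at $a$ and $b$}
Let $e(u)=\cJ(u)-f_u(\mu)$. By \eqref{e:rate} and Lemma~\ref{l:curve}, the function $\iota_V(y)-\frac12\log(1+y\,t(s))$, with $V=V_{k(s)}$, takes values in $[0,\epsilon]$ on $(0,s]$. By Lemma~\ref{l:cont} and \eqref{e:JV}, the integral of $e$ over any subinterval of $[a-\lambda,b+\lambda]$ is therefore at most $2(\epsilon+2\omega)$ in absolute value.

Let $u\in\{a,b\}$ and $0\le y\le\lambda$. We use the inequality in \eqref{e:curve}. If $e(u)>0$, then $e(u-y)\ge e(u)$, because $f_y$ is increasing and $1$-Lipschitz on $[0,\infty)$. If $e(u)<0$, then $e(u+y)\le e(u)/2$, because $f_y'\ge\frac12$ on $[0,2]$. Integrating over $y$ gives
\begin{equation}\label{e:point}
|e(a)|,\ |e(b)|\le\epsilon_1:=4(\epsilon+2\omega)/\lambda .
\end{equation}

\paragraph{The gain from better side information}
Let $b_j=b/(1+b(H-h_j))$. Since $0\le b-b_j\le9\lambda^2/0.97$, we have $a+0.9\lambda\le b_j\le b$. Theorem~\ref{t:mono} gives $\Theta_j(a)\succeq\Theta_j(b_j)$. Put
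\[
\delta_j=\tr\bigl(\Theta_j(a)-\Theta_j(b_j)\bigr)\ge0 .
\]
By \eqref{e:weyl}, $z_j(a)\le z_j(b_j)+\delta_j$.

Write $T_j(x)=\tau(x,\Theta_j(x))$ with $\tau(x,\theta)=h_j\theta/(1+xh_j(1-\theta))$. For $\theta\in[0,1]$,
\[
\partial_\theta\tau(a,\theta)\ge\frac{h_j}2,\qquad\tau(a,\theta)-\tau(b_j,\theta)\ge\frac\lambda2h_j^2\,\theta(1-\theta).
\]
As $\tau(a,\cdot)$ is fractional-linear, $T_j(a)\succeq\tau(a,\Theta_j(b_j))\succeq T_j(b_j)$. Set $T^a=\sum_jT_j(a)$ and $T^b=\sum_jT_j(b_j)$. Then $\Id\succeq T^a\succeq T^b\succeq0$. By \eqref{e:weyl} and $h_j\ge\lambda h_j^2$,
\begin{equation}\label{e:gain}
\Gamma:=\tr(T^a-T^b)\ge\frac\lambda2\sum_jh_j^2\bigl(z_j(b_j)+\delta_j\bigr).
\end{equation}
Consequently, the error terms of \eqref{e:low} at $a$ and of \eqref{e:up} at $b$ are each at most $2(3\lambda)^3\cdot2\Gamma/\lambda=108\lambda^2\Gamma$.

\paragraph{Comparing the two bounds}
Let $F=f_a(T^b)$ and $y_0=f_a(\mu)$. Both $y_0$ and the spectrum of $F$ lie in $[0,2]$. By \eqref{e:weyl}, $\tr f_a(T^a)\ge\tr F+\Gamma/2$. So \eqref{e:low} and \eqref{e:point} give
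\begin{equation}\label{e:A}
\tr F-y_0+\Gamma/2\le\epsilon_1+108\lambda^2\Gamma .
\end{equation}
Since $f_b=f_\lambda\circ f_a$, inequalities \eqref{e:up} and \eqref{e:point} give
\[
f_\lambda(y_0)-\tr f_\lambda(F)\le\epsilon_1+108\lambda^2\Gamma .
\]
Multiply this by $(1+\lambda y_0)^2\le2$ and use the identity
\[
(1+\lambda y_0)^2\bigl(f_\lambda(y_0)-f_\lambda(y)\bigr)=y_0-y+\frac{\lambda(y-y_0)^2}{1+\lambda y}.
\]
The result is
\begin{equation}\label{e:B}
y_0-\tr F+\frac\lambda2\|F-y_0\Id\|^2\le2\epsilon_1+216\lambda^2\Gamma .
\end{equation}
Adding \eqref{e:A} and \eqref{e:B}, and using $324\lambda^2\le\frac14$, we obtain
\begin{equation}\label{e:C}
\frac\lambda2\|F-y_0\Id\|^2+\frac\Gamma4\le3\epsilon_1 .
\end{equation}

\paragraph{The matrices $P_j$}
Define $P_j(s)=T_j(b_j)/h_j$. The number $b_j$ does not depend on $s$, and $\Lambda_{j,k(s)}$ shrinks as $s$ grows. So $\Theta_j(b_j)$ is nondecreasing in $s$, and hence so is $P_j(s)$.

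We have $f_a(y)-f_a(\mu)=(y-\mu)/((1+ay)(1+a\mu))$. Thus \eqref{e:C} gives
\[
\|T^b-\mu\Id\|^2\le2\|F-y_0\Id\|^2\le12\epsilon_1/\lambda .
\]
If $p=\theta/(1+y(1-\theta))$ with $|y|\le0.04$, then
\[
p(1-p)=\frac{(1+y)\,\theta(1-\theta)}{(1+y(1-\theta))^2}\le2\theta(1-\theta).
\]
With \eqref{e:gain} and \eqref{e:C}, this gives $\sum_jh_j^2\tr(P_j-P_j^2)\le4\Gamma/\lambda\le48\epsilon_1/\lambda$. Finally, $48\epsilon_1/\lambda=192(\epsilon+2\omega)/\lambda^2\le\eta$. \qed

\subsection{Proof for Theorems \ref{t:finite} and \ref{t:main}}
\paragraph{The cost of one step}
Let $s<s'$ be admissible, and suppose that $d=\mu(s')-\mu(s)\ge2\sqrt\eta$. Write $P_j=P_j(s)$, $P_j'=P_j(s')$ and $Q_j=P_j'-P_j\succeq0$. By \eqref{e:struct},
\[
\sum_jh_j\tr Q_j\ge d-2\sqrt\eta,\qquad
\sum_jh_j^2\tr Q_j^2\le\Bigl\|\sum_jh_jQ_j\Bigr\|^2\le(d+2\sqrt\eta)^2,
\]
where we used $\tr Q_iQ_j\ge0$. Since $Q_j\preceq P_j'$ and $Q_j\preceq\Id-P_j$,
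\[
\tr(Q_j-Q_j^2)=\tr Q_j(\Id-P_j')+\tr Q_jP_j\le\tr(P_j'-P_j'^2)+\tr(P_j-P_j^2).
\]
Hence $\sum_jh_j^2\tr Q_j\le(d+2\sqrt\eta)^2+2\eta$. The Cauchy-Schwarz inequality now gives
\begin{equation}\label{e:step}
\sum_j\tr Q_j\ge\frac{(d-2\sqrt\eta)^2}{(d+2\sqrt\eta)^2+2\eta}.
\end{equation}
Along any increasing sequence of variances, the left sides of \eqref{e:step} sum to at most $r$.

\paragraph{Finitely many variances}
Suppose that $\epsilon_r^*(\cI)=0$. Then there are codes with at most $r$ auxiliaries and $\eta\to0$. Add an initial level with $\mu=0$ and all $P_j=0$, which satisfies \eqref{e:struct} trivially. There are then $m$ steps, each with a fixed $d>0$. For each step the right side of \eqref{e:step} tends to $1$. Hence $m\le r$.

Conversely, apply Proposition~\ref{p:ach} to the smallest interval containing $\cI$, with $t_1,\dots,t_m$ the values of $t(s)$ on $\cI$. Then $R_{\rm ts}(s)=\frac12\log(s/\Delta)$ on $\cI$. This proves Theorem~\ref{t:finite}.

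\paragraph{An interval of variances}
The values $\mu(s)$ at admissible $s$ fill an interval of length $L'>0$. In the parallel form, $L'=L$. Divide this interval into $2r$ steps of length $d=L'/(2r)$. If $\sqrt\eta\le d/20$, the right side of \eqref{e:step} is at least $2/3$ for every step, and the sum exceeds $r$. Therefore $\eta>(L'/(40r))^2$, which implies
\[
\epsilon+2\omega\ge10^{-10}L'^2/r^2 .
\]
Letting $\kappa\to0$ gives the lower bound on $\epsilon_r^*(\cI)$.

For the upper bound, space $t_1,\dots,t_r$ equally from $t(s_0)$ to $t(s_1)$. If $t(s_0)=0$, omit the first auxiliary. The spacing $h$ satisfies $h\Delta=L/(r-1)\le\frac12$. Given $s$, choose $j\ge2$ with $t_{j-1}\le t(s)\le t_j$, and put $\alpha=1/s+t_{j-1}$. Let $\Pi$ equal $\alpha+h$ with probability $\theta$, and $\alpha$ otherwise. By \eqref{e:ts}, $\bE[1/\Pi]=\Delta$. Jensen's inequality gives
\begin{align*}
R_{\rm ts}(s)-\tfrac12\log\frac s\Delta&=\tfrac12\bE\log(\Delta\Pi)\le\tfrac12\log\bigl(\bE\Pi\cdot\bE[1/\Pi]\bigr)\\
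&=\tfrac12\log\Bigl(1+\frac{\theta(1-\theta)h^2}{\alpha(\alpha+h)}\Bigr)\le\frac{(h\Delta)^2}4 .
\end{align*}
The last step uses $\alpha+h\ge1/\Delta$ and $\alpha\ge1/(2\Delta)$. Proposition~\ref{p:ach} completes the proof of Theorem~\ref{t:main}. \qed

\subsection{Proof for Proposition \ref{p:ach}}
\paragraph{Parameters}
Call $x(s)=j-1+\theta$ the depth prescribed by \eqref{e:ts}. It is continuous and nondecreasing in $s$, because the distortion at a given depth increases with $s$, and strictly decreases with the depth.

Fix a grid $s_0=s^{(1)}<\dots<s^{(q)}=s_1$, a large integer $g$ and a small $\nu>0$. Round $x(s^{(k)})$ up to a multiple $x_k$ of $1/g$. Split the coordinates into $g$ groups of size $n=N/g$. After $k$ fragments, group $i$ has depth $\lfloor x_k+(i-1)/g\rfloor$. These depths are nondecreasing in $k$, they differ by at most one, and their average is $x_k$.

Finally, replace every $t_j$ by $(1+\nu)t_j$, and put $h_j=t_j-t_{j-1}$. For small $\nu$ we still have $H\le1/\Delta$.

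\paragraph{Parallel form}
For each group and each $j$, take a chain from Lemma~\ref{l:oe}, scaled so that $\Lambda_{j,0}$ has second moment $1/h_j$ per coordinate. If the depth of the group after $k$ fragments is less than $j$, let $\Lambda_{j,k}=\Lambda_{j,0}$. Otherwise choose $\Lambda_{j,k}$ so that
\[
\frac1n\log[\Lambda_{j,0}:\Lambda_{j,k}]\to\frac12\log\frac{1+s^{(k)}t_j}{1+s^{(k)}t_{j-1}}+\nu .
\]
These limits increase with $k$, as nesting requires. The lattices of the code are the products over the groups.

The encoder applies to $X$ the nearest-point quantizer of $\Lambda_{j,0}$ with an independent subtractive dither. This gives $W_j=X+E_j$, where the $E_j$ are uniform on the Voronoi cells and independent of each other and of $(X,Y_s)$. The cosets $V_0$ are determined by the dithers. A cell with normalized second moment $\mathsf G$ is at divergence $\frac n2\log(2\pi e\mathsf G)=o(n)$ from the corresponding Gaussian, so $\kappa\to0$.

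Consider the decoder with $s=s^{(k)}$. In each group it recovers $W_1,W_2,\dots$ in order, up to the depth of the group. Having recovered $W_1,\dots,W_{j-1}$, it predicts $W_j$ by
\[
\frac{Y_s/s+\sum_{i<j}h_iW_i}{1/s+t_{j-1}} .
\]
The prediction error is a linear combination of $Z,E_1,\dots,E_j$. By Lemma~\ref{l:oe} it is semi norm-ergodic, and its variance is
\[
\frac1{h_j}+\frac1{1/s+t_{j-1}}=\frac1{h_j}\cdot\frac{1+st_j}{1+st_{j-1}} .
\]
The limit of $\mathrm{vol}(\Lambda_{j,k})^{2/n}/(2\pi e)$ exceeds this by the factor $e^{2\nu}$. So nearest-point decoding in the received coset succeeds with probability tending to one.

The decoder forms the same weighted average of all that it has recovered, and projects the result onto the ball of radius $\sigma_x\sqrt{2N}$. The event that decoding fails or that $X$ lies outside this ball contributes $o(N)$ to the squared error, by Cauchy-Schwarz. If $x_k>0$, the distortion is therefore below $\Delta$ for large $N$, by \eqref{e:ts} and the factor $1+\nu$. If $x_k=0$, then $s=\Delta$ and the estimate $Y_s$ suffices.

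A decoder with $s^{(k-1)}<s<s^{(k)}$ needs at most $k$ fragments, since $k(s)$ is monotone. By uniform continuity, all rates are at most $R_{\rm ts}(s)+\delta$ once the grid is fine, $g$ is large, $\nu$ is small and $N$ is large.

\paragraph{Residual form}
Keep these lattices and numbers $h_j$, and set $A_0=0$. In round $j$, quantize $X-A_{j-1}$ instead of $X$. The output is $U_j-A_{j-1}$, where $U_j=X+E_j$ and the $E_j$ have the same joint law as before. Define
\[
A_j=\frac{\sum_{i\le j}h_iU_i}{\sigma_x^{-2}+t_j},\qquad
B_j=A_j-A_{j-1}=\frac{h_j}{\sigma_x^{-2}+t_j}\,(U_j-A_{j-1}).
\]
If the $E_j$ are Gaussian, then $A_j=\bE[X\mid U_1,\dots,U_j]$. In that case $B_1,\dots,B_r$ and $X-A_r$ are independent white Gaussians, which is the residual form.

The output of round $j$ is a multiple of $B_j$, so after rescaling it and its lattices we have a residual code. The map from $(U_j)_j$ to $(B_j)_j$ is linear and invertible, so the defect is unchanged. A decoder that has recovered $U_1,\dots,U_{j-1}$ knows $A_{j-1}$, and therefore knows the coset of $U_j$. Decoding proceeds exactly as in the parallel form. \qed

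\end{document}
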